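\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\mm}{\mathrm{sc}}
\newcommand{\worst}{\mathrm{worst}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\expected}{\mathrm{E}}

\title{Approximating Minimax with Deterministic Ballots:\\
How Far Can Truncation Be Improved?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bentert and Skowron showed that when each voter ranks only her top $\ell$ of $m$ candidates, no deterministic algorithm can guarantee more than a $1/(m-\ell)$ fraction of the optimal Minimax score. We show that this fraction is attained exactly, and that redesigning the ballot hardly helps. Suppose that all voters apply the same arbitrary function, with at most $m^\ell$ values, to their rankings, and that the winner is chosen deterministically from the results. If $m-\ell=\omega(m\log\log m/\log m)$, then the guarantee is at most $(3/2+o(1))/(m-\ell)$. If in addition $\ell/m$ tends to $0$ or to $1$, then the constant $3/2$ becomes $1$. In this model, any guarantee of $\omega(1/m)$ requires $(1-o(1))\,m\log_2 m$ bits per voter, asymptotically as many as a complete ranking, while $\log_2 m$ bits already give $1/(m-1)$. It is essential that the ballot is the same for everyone. If each of at least $48m\ln m$ voters may receive her own deterministic ballot with $K$ possible answers, where $m\le K\le m!$, then the best guarantee is $\Theta(K^{1/m}/m)$.
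\end{abstract}

\section{Introduction}

The Minimax rule scores each candidate by the number of voters who support it in its worst pairwise contest, and it elects a candidate with the highest score. The definition uses complete rankings, which are costly to collect when the number $m$ of candidates is large. Bentert and Skowron~\cite{BS} asked what fraction of the optimal score can be guaranteed when each voter reports only her $\ell$ favorite candidates, in order. For deterministic algorithms they placed the answer between
\[
\frac{1}{m-\ell+\frac{\ell^2}{m+\ell-1}}
\qquad\text{and}\qquad
\frac{1}{m-\ell}.
\]
Thus ranking half of the candidates is at best about twice as good as naming just one.

One may suspect that the fault lies with the ballot. A truncated ballot spends all of its bits on the top of the ranking, whereas Minimax depends on comparisons everywhere in it. With the same budget a voter could sort all candidates into many tiers, compare them with reference candidates, or send a hash of her ranking. We ask whether any such design does substantially better than truncation. In particular, we ask whether some ballot with, say, $0.99\,m\log_2 m$ bits achieves a guarantee of $\omega(1/m)$.

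\subsection*{Our Contribution}

All our results concern deterministic algorithms with one round of communication.

\begin{enumerate}
\item In Section~\ref{sec:truncated} we close the gap left in~\cite{BS}. For all $1\le\ell<m$, the best guarantee for $\ell$-truncated ballots, in the worst case over the number of voters, is exactly $1/(m-\ell)$.

\item Section~\ref{sec:common} contains our main result, a lower bound for \emph{every} ballot format that is common to all voters. For $0<r\le 1$, a guarantee of $1/(rm)$ requires $m^{\alpha m}$ different ballots, where
\[
\alpha\;\ge\;\max\bigl\{(1-r)^{3/2},\;1-r-r^{3/2}\bigr\}-O\!\left(\frac{\log\log m}{\log m}\right).
\]
Truncation achieves $\alpha=1-r$, up to rounding. Hence, as long as $m-\ell=\omega(m\log\log m/\log m)$, no common format with $m^\ell$ ballots beats $\ell$-truncation by a factor of more than $3/2+o(1)$. At both ends of this range, truncation is asymptotically optimal.

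\item In Section~\ref{sec:individual} we allow different voters to be asked different questions. With at least $48m\ln m$ voters and $K$ possible answers per voter, where $m\le K\le m!$, the best guarantee is $\Theta(K^{1/m}/m)$. So for fixed $\alpha\in(0,1)$, ballots of $\alpha m\log_2 m$ bits give $\Theta(1/m)$ if the format is common and $\Theta(m^{\alpha}/m)$ if it need not be.
\end{enumerate}

\subsection*{Related Work}

The closest work besides~\cite{BS} is that of Ayadi, Ben Amor and Lang~\cite{ABL}, who studied truncated ballots independently. Both papers obtain the bound $1/(m-\ell)$ from an election made of cyclic shifts, and such an election is also an ingredient of our constructions. Both papers consider the algorithm that we analyze in Section~\ref{sec:truncated}, which is related to the minimax regret approach of Lu and Boutilier~\cite{LB}. Lemma~5 in the arXiv version of~\cite{ABL} states a guarantee of $1/(m-\ell+1)$ for it. The proof there bounds the difference between a true and a truncated score by $m-\ell$, a step that fails when voters are duplicated. We do not use that lemma; Theorem~\ref{thm:truncated} confirms and strengthens its statement.

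Our model of a common ballot format is due to Kempe~\cite{Kempe}, who used it to study metric distortion and who mentions voter-dependent encodings as a question of theoretical interest. Mandal et al.~\cite{MPSW} optimize over ballot formats for voters with cardinal utilities. Conitzer and Sandholm~\cite{CS} study the communication needed to compute winners exactly, and Service and Adams~\cite{SA} the communication needed to approximate the Borda, Bucklin and Copeland rules. Halpern, Hossain and Tucker-Foltz~\cite{HHT} continue the other line of~\cite{BS}, in which voters rank small subsets of the candidates. We know of no earlier bound that extends the $O(1/m)$ barrier for Minimax to arbitrary ballots.

\section{Preliminaries}

An election consists of $m\ge3$ candidates and $n$ voters, each of whom has a ranking of the candidates. Position $1$ is the top, and $[t]=\{1,\dots,t\}$. We write $\mm(c,d)$ for the number of voters who rank $c$ above $d$. The \emph{Minimax score} of $c$ is $\mm(c)=\min_{d\ne c}\mm(c,d)$. The highest score is positive, because the favorite of any voter has score at least one.

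\begin{definition}
A \emph{ballot format} of size $K$ is a function from rankings to a set of $K$ \emph{ballots}. An \emph{algorithm} for $n$ voters fixes a format for each voter and maps each sequence of ballots to a winner. It has a \emph{common format} if all voters use the same function. Its \emph{guarantee} is the minimum, over all elections with $n$ voters, of $\mm(w)/\max_c\mm(c)$, where $w$ is the winner.
\end{definition}

We do not assume that the algorithm is efficient, or that it chooses the winner in an anonymous or neutral way.

A ballot \emph{certifies $c$ above $d$} if every ranking that produces this ballot has $c$ above $d$. The pairs certified by a ballot form a strict partial order. We set
\[
\worst(c)=\min_{d\neq c}\,\bigl|\{v : \text{the ballot of voter $v$ certifies $c$ above $d$}\}\bigr| ,
\]
so that $\worst(c)\le\mm(c)$. Our lower bounds use the following observation.

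\begin{lemma}\label{lem:zero}
An algorithm with a positive guarantee never elects a candidate $c$ with $\worst(c)=0$.
\end{lemma}

\begin{proof}
Suppose that no ballot certifies $c$ above $d$. Then each voter's ranking can be replaced by one that produces the same ballot and has $d$ above $c$. The winner does not change, and $c$ now has score zero.
\end{proof}

\section{$\ell$-Truncated Elections}\label{sec:truncated}

A \emph{$B$-block format} is one in which each ballot determines an ordered partition of the candidates into blocks of size at most $B$, and certifies each candidate above all candidates in later blocks. The $\ell$-truncated ballot is an $(m-\ell)$-block format of size at most $m^\ell$.

The algorithm \textsc{Max-Worst} elects a candidate with the largest value of $\worst$. Denote this value by $M$; the winner has score at least $M$. For each candidate $c$ fix an opponent $p(c)\ne c$ such that at most $M$ ballots certify $c$ above $p(c)$. The \emph{orbit} of $c$ is the set $\{c,p(c),p(p(c)),\dots\}$. Following worst opponents in this way is a standard argument for Minimax; see, for example,~\cite{FPW}.

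\begin{lemma}\label{lem:orbit}
Suppose that each voter uses a $B$-block format. If the orbit of $f$ has more than $B$ elements, then $\mm(f)\le BM$.
\end{lemma}

\begin{proof}
Put $f_0=f$ and $f_{j+1}=p(f_j)$. The candidates $f_0,\dots,f_B$ are distinct, so no ballot has them all in one block. If a voter ranks $f_0$ above $f_B$, then the block of $f_0$ is not later than that of $f_B$. Hence for some $j<B$ the block of $f_j$ is strictly earlier than that of $f_{j+1}$. For each $j$ this happens on at most $M$ ballots, so $\mm(f_0,f_B)\le BM$.
\end{proof}

\begin{theorem}\label{thm:truncated}
For all $1\le\ell<m$ and all $n$, \textsc{Max-Worst} with $\ell$-truncated ballots has guarantee at least $1/(m-\ell)$.
\end{theorem}

\begin{proof}
Put $B=m-\ell$. We show that $\mm(f)\le BM$ for every candidate $f$. By Lemma~\ref{lem:orbit}, we may assume that the orbit $Q$ of $f$ has size $h\le B$.

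Suppose that a voter lists a member of $Q$, and let $c$ be her favorite member. Since $p(c)\in Q$, her ballot certifies $c$ above $p(c)$. Thus at most $hM$ voters list a member of $Q$.

Each remaining voter has her first choice outside $Q$. No candidate is the first choice of more than $M$ voters, so at most $(m-h)M$ voters remain. Each of them omits exactly $B-h$ of the $m-h$ candidates outside $Q$. By averaging, some $d\notin Q$ is omitted by at most $(B-h)M$ of them. A remaining voter who lists $d$ prefers $d$ to $f$. Therefore $\mm(f,d)\le hM+(B-h)M=BM$.
\end{proof}

When $m$ divides $n$, no algorithm for $\ell$-truncated ballots has a guarantee above $1/(m-\ell)$~\cite[Section~4.3]{BS}. So Theorem~\ref{thm:truncated} is tight. For $\ell=m-2$, for example, it raises the guarantee proved in~\cite{BS} from about $2/m$ to $1/2$.

\section{Common Ballot Formats}\label{sec:common}

We now let the designer choose any common format.

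\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all sufficiently large $m$, all $n\ge m\ln m$, all $\alpha\ge0$ and all $r\in(0,1]$. If an algorithm for $n$ voters with a common format of size at most $m^{\alpha m}$ has guarantee at least $1/(rm)$, then
\[
\alpha\;\ge\;\max\bigl\{(1-r)^{3/2},\;1-r-r^{3/2}\bigr\}-C\,\frac{\ln\ln m}{\ln m}.
\]
\end{theorem}

The hard election has two cycles. Almost all candidates lie on a long cycle. The voters rank it in different rotations, so all its members have low scores. A few more candidates form a short cycle $g_1,\dots,g_s$, which each voter inserts into her ranking in some rotation. We choose the place and the rotation so that her ballot does not certify the first member of the rotation above the last. Lemma~\ref{lem:zero} then forbids electing any member of the short cycle. Nevertheless $g_1$ has a high score, provided that many rotations start with $g_1$ and many insertions are high up.

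The difficulty is that one short cycle must work for nearly all rotations of the long one, while the format may react arbitrarily to each insertion. To handle this we give each voter a small pool of dominated candidates. She can permute them together with the short cycle, and so she has many rankings to choose from.

\subsection{Comparisons Between Nearby Candidates}

Divide the positions into consecutive \emph{windows} of length $D$, the last of which may be shorter. In a given ranking, a candidate is \emph{supported} if the ballot certifies it above some candidate in its own window. It is \emph{capped} if the ballot certifies some candidate in its own window above it.

\begin{lemma}\label{lem:window}
Fix a format of size $K$ and let $\beta\in[0,1]$. In a uniformly random ranking, the probability that at least $\beta m$ candidates are supported is at most $K(2eD)^m m^{-\beta m}$. The same holds for capped candidates.
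\end{lemma}

\begin{proof}
By transitivity, each supported candidate is certified above an unsupported candidate in its own window. Hence the first $j$ windows contain exactly their unsupported candidates and the candidates certified above one of these. The ranking is therefore determined by its ballot, the set of unsupported candidates, the window of each unsupported candidate, and the order within each window.

If at least $\beta m$ candidates are supported, these data take at most $K\cdot 2^m\cdot m^{(1-\beta)m}\cdot D^m$ values. Dividing by $m!\ge(m/e)^m$ gives the bound. For capped candidates, exchange top and bottom.
\end{proof}

\subsection{Hiding a Short Cycle}

Fix a format of size at most $m^{\alpha m}$. From now on $m$ is sufficiently large, and all constants in $O(\cdot)$ are absolute. Put
\[
\delta=\frac1{\ln m},\qquad s=\lceil\delta^{-2}\rceil,\qquad D=\lceil\delta^{-10}\rceil,\qquad
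\beta=\alpha+\frac{11\ln\ln m}{\ln m},\qquad \lambda=\beta+\delta .
\]
We assume that $\lambda<1$, since otherwise Theorem~\ref{thm:main} is immediate. With these values, the probability in Lemma~\ref{lem:window} is at most $(2eD\delta^{11})^m\le e^{-m}$. Further, put
\[
b=D\lceil\sqrt m\,\rceil,\qquad q=\left\lfloor\frac{m-s}{b+D^2-s}\right\rfloor,\qquad k=qb .
\]
Then $m-k=O(D\sqrt m)$.

\paragraph{The layout.}
We assign the candidates, by a uniformly random bijection, to the following $m$ distinct roles:
\begin{itemize}
\item the \emph{long cycle} $Z=(z_1,\dots,z_k)$, with indices modulo $k$;
\item the \emph{short cycle} $S=(g_1,\dots,g_s)$, with indices modulo $s$;
\item the members of $q$ \emph{pools} $X_1,\dots,X_q$, each of size $D^2-s$;
\item the remaining \emph{spare} roles.
\end{itemize}
We also choose $D$ windows. Let $h=\lfloor(k-b)/D^2\rfloor$, and split the $hD$ windows that follow position $b$ into $D$ consecutive groups of $h$ windows. These groups cover at least $(1-\delta^2)m$ positions. From the $j$-th group pick a uniformly random window $\Pi_j$, independently of all other choices. Let $\Pi=\Pi_1\cup\dots\cup\Pi_D$. Every position in $\Pi_j$ is larger than $b$ and at most $\min\{k,\,b+jk/D\}$. The assignment of roles together with $\Pi$ is the \emph{layout}.

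\paragraph{Frames.}
For $i\in[k]$, let $Y_i=S\cup X_{\lceil i/b\rceil}$, so that $|Y_i|=D^2=|\Pi|$. The \emph{$i$-th frame} is a ranking whose positions in $\Pi$ are left empty. Its other positions hold, from the top, first $z_i,z_{i+1},\dots,z_{i-1}$ and then the candidates outside $Z\cup Y_i$, in a fixed order of their roles. A \emph{filling} is a complete ranking obtained by placing $Y_i$ in the empty positions.

Two facts follow by symmetry. First, a uniformly random filling of the random $i$-th frame is a uniformly random ranking, independent of $\Pi$. Second, conditioned on the $i$-th frame, $S$ is a uniformly random sequence of $s$ distinct members of $Y_i$.

\paragraph{Depth.}
Fix a frame and a sequence $(c_1,\dots,c_s)$ of distinct members of $Y_i$. A filling \emph{hides the sequence at depth $j/D$} if
\begin{enumerate}
\item[(i)] $c_1,\dots,c_s$ all lie in $\Pi_j$, in this order but not necessarily consecutively, and
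\item[(ii)] the ballot of the filling does not certify $c_1$ above $c_s$.
\end{enumerate}
The \emph{depth} of the sequence is the least depth at which some filling hides it, or $\infty$ if no filling does. For the $i$-th frame, let $x_i$ be the depth of $(g_1,\dots,g_s)$, and let $y_i$ be the least depth among its $s$ rotations $(g_a,g_{a+1},\dots,g_{a-1})$.

\begin{lemma}\label{lem:depth}
For every $i\in[k]$, over the random layout,
\[
\prob(y_i>\lambda)=O(\delta^2),\qquad
\expected\min\{x_i,1\}\le\lambda,\qquad
\prob\bigl(x_i>\lambda^{2/3}\bigr)\le\lambda^{2/3}+O(\delta^2).
\]
\end{lemma}

\begin{proof}
Write $Y=Y_i$.

\emph{Step 1: most frames have few supported and few capped candidates.}
Consider a ranking with fewer than $\beta m$ supported candidates. They occupy at most a $\beta+2\delta^2$ fraction of the positions covered by the $D$ groups. The supported fraction of $\Pi$ is an average of $D$ independent variables in $[0,1]$. By Chebyshev's inequality, it exceeds $\beta+3\delta^2$ with probability at most $\delta^{-4}/D\le\delta^6$. The same holds for capped candidates.

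Call a filling \emph{exceptional} if more than a $\beta+3\delta^2$ fraction of $Y$ is supported, or more than this fraction is capped. By Lemma~\ref{lem:window} and the first fact about frames, a random filling of the random frame is exceptional with probability at most $2(e^{-m}+\delta^6)\le4\delta^6$. Call a frame \emph{regular} if at most a $\delta^2$ fraction of its fillings are exceptional. By Markov's inequality, the frame is regular with probability at least $1-4\delta^4$. In a random filling of a regular frame, the expected supported fraction of $Y$ is at most $\beta+4\delta^2$, and so is the expected capped fraction.

\emph{Step 2: from candidates to sequences.}
Fix a regular frame. For $g\in Y$, let $H(g)$ be the least $x\in\{1/D,2/D,\dots,1,\infty\}$ such that at least a $1-\delta^4$ fraction of the sequences starting with $g$ have depth at most $x$. Define $T(g)$ in the same way for the sequences ending with $g$. We claim that
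\begin{equation}\label{eq:average}
\frac1{|Y|}\sum_{g\in Y}\min\{H(g),1\}\le\beta+8\delta^2,
\qquad
\frac1{|Y|}\sum_{g\in Y}\min\{T(g),1\}\le\beta+8\delta^2 .
\end{equation}

Fix $g$ and $j\in[D]$ with $j/D<H(g)$. Call a sequence $(c_2,\dots,c_s)$ of distinct members of $Y\setminus\{g\}$ \emph{deep} if $(g,c_2,\dots,c_s)$ has depth greater than $j/D$. More than a $\delta^4$ fraction of these sequences are deep.

Take a random filling, and condition on $g$ occupying a given position of $\Pi_j$ that is followed by at least $\delta^2D$ positions of $\Pi_j$. Among these positions choose $\lfloor\delta^2D/s\rfloor$ disjoint runs of length $s-1$, and reveal their contents one run at a time. Fewer than $D$ candidates are ever revealed, and each run is uniform among the sequences that avoid the candidates revealed earlier. So, whatever came before, the next run is deep with probability at least
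\[
\delta^4-\frac{sD}{D^2-1}\;\ge\;\frac{\delta^4}{2}.
\]
There are at least $\delta^{-6}/2$ runs, so some run is deep with probability at least $1-\exp(-\delta^{-2}/4)\ge 1-\delta^2$. In that case the ballot certifies $g$ above the last member of the run, since otherwise this very filling would hide the sequence at depth $j/D$. Hence $g$ is supported.

We excluded at most a $2\delta^2$ fraction of the positions of $\Pi_j$. Thus, given that $g$ lies in $\Pi_j$, it is supported with probability at least $1-3\delta^2$. The window containing $g$ is uniform among $\Pi_1,\dots,\Pi_D$, and therefore
\[
\prob(g\text{ is supported})\ge\Bigl(\min\{H(g),1\}-\frac1D\Bigr)(1-3\delta^2)\ge\min\{H(g),1\}-4\delta^2 .
\]
Averaging over $g$ and using Step~1 gives the first inequality in~\eqref{eq:average}. The second follows in the same way, using runs above $g$ and capped candidates.

\emph{Step 3: choosing the short cycle.}
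Keep the regular frame fixed, so that $S$ is a uniformly random sequence in $Y$. By the definitions of $H$ and $T$, outside an event of probability at most $(s+1)\delta^4=O(\delta^2)$ we have
\[
y_i\le\min_{a\in[s]}H(g_a)\qquad\text{and}\qquad x_i\le\min\{H(g_1),T(g_s)\}.
\]

By~\eqref{eq:average}, the fraction of $g\in Y$ with $H(g)>\lambda$ is at most $(\beta+8\delta^2)/\lambda\le1-\delta/2$. All $s$ members of $S$ have this property with probability at most $(1-\delta/2)^s\le\delta^2$. This gives the first bound.

Next, \eqref{eq:average} gives $\expected\min\{x_i,1\}\le\beta+O(\delta^2)$.

Finally, by~\eqref{eq:average}, each of the conditions $H(g)>\lambda^{2/3}$ and $T(g)>\lambda^{2/3}$ holds for at most a $\lambda^{1/3}$ fraction of $Y$. The probability that $g_1$ satisfies the first and $g_s$ the second is at most $\lambda^{2/3}D^2/(D^2-1)=\lambda^{2/3}+O(\delta^2)$.

Irregular frames add at most $4\delta^4$ to each of the three estimates. Since $\beta+O(\delta^2)\le\lambda$ for large $m$, the lemma follows.
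\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a layout, let $I=\{i\in[k]:y_i\le\lambda\}$, and let $F(\theta)$ be the fraction of $i\in[k]$ with $x_i\le\theta$. Note that $1-\int_0^1F(\theta)\,d\theta$ is the average of $\min\{x_i,1\}$ over $i\in[k]$.

\emph{Choosing layouts.}
Put $u=1-|I|/k$. Lemma~\ref{lem:depth} gives $\expected(u/\delta)=O(\delta)$. So for any function $\Psi$ of the layout with values in $[0,1]$, some layout satisfies $\Psi+u/\delta\le\expected\Psi+O(\delta)$. This layout has $u=O(\delta)$ and $\Psi\le\expected\Psi+O(\delta)$. We apply this to $\Psi=1-F(\lambda^{2/3})$ and to $\Psi=1-\int_0^1F$. By Lemma~\ref{lem:depth}, we obtain two layouts with $u=O(\delta)$ that satisfy, respectively,
\begin{align}
F(\lambda^{2/3})&\ge1-\lambda^{2/3}-O(\delta),\label{eq:layout1}\\
\int_0^1F(\theta)\,d\theta&\ge1-\lambda-O(\delta).\label{eq:layout2}
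\end{align}

\emph{The elections.}
Fix either layout. For a set $A\subseteq\{i\in I:x_i\le1\}$, define an election $E_A$ with one voter for each $i\in I$. The ranking of voter $i$ is a filling of the $i$-th frame. If $i\in A$, it hides $(g_1,\dots,g_s)$ at depth $x_i$. Otherwise it hides some rotation of $S$ at depth $y_i\le\lambda$. This election has the following properties.
\begin{itemize}
\item Only voter $i$ can rank $z_i$ above $z_{i-1}$. Hence $\mm(z_i)\le1$.
\item Every voter ranks $z_{jb}$ above the whole pool $X_j$. Indeed, if $\lceil i/b\rceil=j$, then $z_{jb}$ is in one of the first $b$ positions of voter $i$, and otherwise she ranks $X_j$ below all of $Z$. Spare candidates are always below all of $Z$. Hence all candidates outside $Z\cup S$ have score zero.
\item A voter ranks $g_a$ above $g_{a-1}$ only if her rotation starts with $g_a$ and ends with $g_{a-1}$. In that case her ballot does not certify this pair. Hence $\worst(g_a)=0$ for all $a$.
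\end{itemize}

To obtain exactly $n$ voters, take $\lfloor n/|I|\rfloor$ or $\lceil n/|I|\rceil$ copies of each voter. Because the format is common, each copy casts the same ballot as the original. By Lemma~\ref{lem:zero}, the winner lies in $Z$, and so it has score at most $\lceil n/|I|\rceil$. The guarantee now implies that the score of $g_1$ in $E_A$ satisfies
\[
\mm(g_1)\,\lfloor n/|I|\rfloor\le rm\,\lceil n/|I|\rceil .
\]
Since $n/|I|\ge1/\delta$, we get $\mm(g_1)\le(r+O(\delta))k$.

Each voter in $A$ ranks $g_1$ above the rest of $S$. Each candidate outside $Z\cup S$ is ranked below a fixed member of $Z$ by all voters. Consequently, in $E_A$,
\begin{equation}\label{eq:score}
\min\Bigl\{|A|,\ \min_{z\in Z}\mm(g_1,z)\Bigr\}\le\mm(g_1)\le(r+O(\delta))k .
\end{equation}

\emph{Two choices of $A$.}
For $z\in Z$ and $\theta\in[0,1]$, let $J(z,\theta)$ be the set of those $i$ for which the place of $z$ in the list $z_i,\dots,z_{i-1}$ is larger than $b+\theta k$. This is a cyclic interval of at least $(1-\theta)k-b$ indices. A voter in $J(z,\theta)$ who hides her rotation at depth at most $\theta$ ranks all of $S$ above $z$.

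First let $\theta\in[\lambda,1]$ and $A=\{i\in I:x_i\le\theta\}$. Then $|A|\ge(F(\theta)-u)k$. All voters use depth at most $\theta$, so $\mm(g_1,z)\ge|J(z,\theta)|-uk$. By~\eqref{eq:score},
\begin{equation}\label{eq:threshold}
\min\{F(\theta),\,1-\theta\}\le r+O(\delta)\qquad\text{for all }\theta\in[\lambda,1].
\end{equation}

Next let $\mu\in[0,1]$. List the set $\{i\in I:x_i\le1\}$ in increasing order, and put its $t$-th element in $A$ if $\lfloor\mu t\rfloor>\lfloor\mu(t-1)\rfloor$. Then $|A|\ge\mu(F(1)-u)k-1$, and $|A\cap J|\le\mu|J|+2$ for every cyclic interval $J$. The voters outside $A$ use depth at most $\lambda$, so $\mm(g_1,z)\ge(1-\mu)|J(z,\lambda)|-2-uk$. By~\eqref{eq:score},
\begin{equation}\label{eq:thin}
\min\{\mu F(1),\,(1-\mu)(1-\lambda)\}\le r+O(\delta)\qquad\text{for all }\mu\in[0,1].
\end{equation}

\emph{The first bound.}
Use the layout satisfying~\eqref{eq:layout1}, and apply~\eqref{eq:threshold} with $\theta=\lambda^{2/3}$. We get $1-\lambda^{2/3}\le r+O(\delta)$, and hence
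\[
\lambda\ge(1-r)^{3/2}-O(\delta).
\]

\emph{The second bound.}
Use the layout satisfying~\eqref{eq:layout2}. Put $R=r+C'\delta$ and $\rho=1-\lambda-C'\delta$. We choose the constant $C'$ so large that $\int_0^1F\ge\rho$ and the left-hand sides of~\eqref{eq:threshold} and~\eqref{eq:thin} are strictly smaller than $R$. We claim that $\rho\le R+R^{3/2}$.

We may assume that $\rho>R$. Inequality~\eqref{eq:threshold} with $\theta=1-R$ gives $F(1-R)<R$. Inequality~\eqref{eq:thin} with $\mu=1-R/\rho$ gives $F(1)<R\rho/(\rho-R)$. Since $F$ is nondecreasing,
\[
\rho\le\int_0^1F(\theta)\,d\theta\le(1-R)R+R\cdot\frac{R\rho}{\rho-R}=R+\frac{R^3}{\rho-R}.
\]
Thus $(\rho-R)^2\le R^3$, as claimed, and so
\[
\lambda\ge1-r-r^{3/2}-O(\delta).
\]
The theorem follows from the two bounds, because $\lambda=\alpha+O(\ln\ln m/\ln m)$.
\end{proof}

We can now compare truncation with the best format of the same size.

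\begin{corollary}\label{cor:compare}
Let $m\to\infty$, let $n\ge m\ln m$, and let $\ell\ge1$ satisfy $m-\ell=\omega(m\ln\ln m/\ln m)$. The best guarantee $G$ of an algorithm with a common format of size at most $m^\ell$ satisfies
\[
\frac1{m-\ell}\;\le\;G\;\le\;\frac{3/2+o(1)}{m-\ell}.
\]
If moreover $\ell/m\to0$ or $\ell/m\to1$, then $G=(1+o(1))/(m-\ell)$.
\end{corollary}

\begin{proof}
Put $\alpha=\ell/m$ and $r=1/(Gm)$. Theorem~\ref{thm:truncated} gives $r\le1-\alpha$. The error term in Theorem~\ref{thm:main} is $o(1-\alpha)$. Since $(1-r)^{3/2}\ge1-3r/2$, the first bound of that theorem gives $(1-o(1))(1-\alpha)\le3r/2$. If $\alpha\to0$, the first bound forces $r\to1$. If $\alpha\to1$, then $r\to0$, and the second bound gives $(1-o(1))(1-\alpha)\le r(1+\sqrt r)$.
\end{proof}

Letting $r$ be fixed or tend to zero in Theorem~\ref{thm:main} gives a statement about bits.

\begin{corollary}\label{cor:bits}
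Let $m\to\infty$ and $n\ge m\ln m$. With a common format, a guarantee of $(1+\varepsilon)/m$ for a fixed $\varepsilon>0$ requires $\Omega(m\log m)$ bits per ballot. A guarantee of $\omega(1/m)$ requires $(1-o(1))\,m\log_2m$ bits per ballot.
\end{corollary}

\section{Individual Ballot Formats}\label{sec:individual}

The proof of Theorem~\ref{thm:main} discards the few frames in which the short cycle cannot be hidden. When voters have individual formats, the designer can make sure that every short cycle is exposed by some voters, whatever their rankings are. This changes the answer by a polynomial factor.

\begin{theorem}\label{thm:individual}
Let $n\ge48m\ln m$ and $m\le K\le m!$. The best guarantee of an algorithm in which each voter has her own format of size at most $K$ is $\Theta(K^{1/m}/m)$, with absolute constants.
\end{theorem}

\begin{proof}
\emph{The algorithm.}
Put $t=\lfloor K^{1/m}/3\rfloor$. If $t=0$, then Theorem~\ref{thm:truncated} with $\ell=1$ suffices. Otherwise let $B=\lceil m/t\rceil\le2m/t$, and assign to each voter a set of at most $t$ candidates, called her \emph{pivots}. She cuts her ranking after every $B$ positions, and also directly before and after each pivot. She then reports the block of each candidate. There are at most $3t$ blocks, so this is a $B$-block format of size at most $(3t)^m\le K$.

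We choose the pivots so that every set of $h\le B$ candidates contains a pivot of at least $nth/(6m)$ voters. To see that this is possible, draw each voter's $t$ pivots independently and uniformly. A given voter has a pivot in a given set of size $h$ with probability at least $1-e^{-th/m}\ge th/(3m)$. By the Chernoff bound, the requirement fails for this set with probability at most $\exp(-nth/(24m))\le m^{-2h}$. Since $\sum_{h\ge1}m^h m^{-2h}<1$, a suitable assignment exists, and we fix one.

Now run \textsc{Max-Worst}. If every orbit has more than $B$ elements, then by Lemma~\ref{lem:orbit} the winner has at least a $1/B\ge t/(2m)$ fraction of the optimal score. Otherwise the map $p$ has a cycle of some length $h$ with $2\le h\le B$. A voter with a pivot on this cycle does not have the whole cycle in one block, so her ballot certifies $c$ above $p(c)$ for some $c$ on the cycle. Hence $hM\ge nth/(6m)$. No score exceeds $n$, so in both cases the winner has at least a $t/(6m)\ge K^{1/m}/(36m)$ fraction of the optimal score.

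\emph{The impossibility.}
Put $d=\lfloor m/(4eK^{1/m})\rfloor$. If $d=0$, the trivial bound of $1$ on the guarantee suffices, so let $d\ge1$. Fix any format of size at most $K$. Call a position $j\le m-d$ of a ranking \emph{open} if the ballot does not certify the candidate in position $j$ above the one in position $j+d$.

Suppose that a ranking has at most $d$ open positions. Split the positions into their $d$ residue classes modulo $d$, and cut each class after every open position. This partitions the certified order into at most $2d$ chains. A ranking with the same ballot is determined by the chain to which each of its positions belongs, so at most $(2d)^m$ rankings produce this ballot. Since $K(2d)^m\le(m/(2e))^m\le m!/2$, at least half of all rankings have more than $d$ open positions. Thus a uniformly random position of a uniformly random ranking is open with probability at least $d/(2m)$.

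Label the candidates $c_0,\dots,c_{m-1}$ uniformly at random, and choose an independent uniform offset $a$ modulo $m$. Give voter $v\in[n]$ the rotation of this list that starts with $c_{(v+a)\bmod m}$. For each voter the ranking is uniform, and the position of $c_0$ is uniform and independent of the ranking. So we can fix an outcome in which $c_0$ is in an open position for at least $nd/(2m)$ voters, each with respect to her own format. Keep the rankings of these voters. In all other rankings, move $c_0$ to directly below $c_d$.

No ballot now certifies $c_0$ above $c_d$, so by Lemma~\ref{lem:zero} an algorithm with a positive guarantee does not elect $c_0$. For $i\ge2$, the candidate $c_i$ is above $c_{i-1}$ only for voters whose rotation started with $c_i$. The candidate $c_1$ is above $c_{m-1}$ only for voters whose rotation started with $c_0$ or $c_1$. Hence the winner has score at most $2\lceil n/m\rceil\le4n/m$.

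On the other hand, the voters whose rankings we kept place $c_0$ above $c_1,\dots,c_d$. At least $d\lfloor n/m\rfloor\ge nd/(2m)$ voters had a rotation starting with one of $c_1,\dots,c_d$, and they now place $c_0$ above $c_{d+1},\dots,c_{m-1}$. Thus $\mm(c_0)\ge nd/(2m)$, and the guarantee is at most $8/d\le64e\,K^{1/m}/m$.
\end{proof}

\section{Conclusion}

The guarantee of $\ell$-truncated ballots for Minimax is exactly $1/(m-\ell)$. For deterministic one-round algorithms with a common format, and for $m-\ell=\omega(m\log\log m/\log m)$, no ballot of the same size improves on it by more than a factor of $3/2+o(1)$. In large electorates, asking different voters different questions gives a polynomial gain when $\ell$ is a fixed fraction of $m$, and it needs no randomness at election time.

Several questions remain open. We do not know whether the factor $3/2$ in Corollary~\ref{cor:compare} can be replaced by $1$ for every fixed value of $\ell/m$. Our lower bound for common formats is asymptotic, and it does not decide whether truncation is nearly optimal when only $O(m\log\log m/\log m)$ candidates are left unranked. It also does not cover algorithms that draw the winner by lottery or ask questions in several rounds.

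\begin{thebibliography}{9}

\bibitem{ABL}
M.~Ayadi, N.~Ben Amor, and J.~Lang.
Approximating voting rules from truncated ballots.
\emph{Autonomous Agents and Multi-Agent Systems}, 36:24, 2022. arXiv:2002.06009.

\bibitem{BS}
M.~Bentert and P.~Skowron.
Comparing election methods where each voter ranks only few candidates.
In \emph{Proceedings of AAAI}, 2020. Section numbers refer to arXiv:1901.10848.

\bibitem{CS}
V.~Conitzer and T.~Sandholm.
Communication complexity of common voting rules.
In \emph{Proceedings of EC}, 2005.

\bibitem{FPW}
B.~Flanigan, A.~D. Procaccia, and S.~Wang.
Distortion under public-spirited voting.
In \emph{Proceedings of EC}, 2023. arXiv:2305.11736.

\bibitem{HHT}
D.~Halpern, S.~Hossain, and J.~Tucker-Foltz.
Computing voting rules with elicited incomplete votes.
In \emph{Proceedings of EC}, 2024. arXiv:2402.11104.

\bibitem{Kempe}
D.~Kempe.
Communication, distortion, and randomness in metric voting.
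In \emph{Proceedings of AAAI}, 2020. arXiv:1911.08129.

\bibitem{LB}
T.~Lu and C.~Boutilier.
Robust approximation and incremental elicitation in voting protocols.
In \emph{Proceedings of IJCAI}, 2011.

\bibitem{MPSW}
D.~Mandal, A.~D. Procaccia, N.~Shah, and D.~P. Woodruff.
Efficient and thrifty voting by any means necessary.
In \emph{Proceedings of NeurIPS}, 2019.

\bibitem{SA}
T.~C. Service and J.~A. Adams.
Communication complexity of approximating voting rules.
In \emph{Proceedings of AAMAS}, 2012.

\end{thebibliography}

\end{document}
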